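# Two Thresholds for the Asynchronous Approximation of a Single Component of a Sparse Symmetric Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozdaglar, Shah and Yu approximate one component $x_i$ of the solution to $x=Gx+z$ by pushing a residual through the graph of $G$, and they stop when the residual has small 2-norm. Their guarantees for arbitrary update orders depend on the entrywise absolute value of $G$. We ask what remains when only $\|G\|_2$ is controlled. We take $G$ symmetric on a finite or countable index set, with at most $d$ nonzero entries per row and $\|G\|_2<1$. The vector $z$ is square summable, updates are atomic, and every coordinate is updated infinitely often. As $d\to\infty$ there are two thresholds, and we determine both up to constant factors. The critical value of $\|G\|_2$ for guaranteed *termination* is $\Theta(1/\sqrt d)$. The critical value for guaranteed *convergence of the estimate* is $\Theta(1/\ln d)$. Between them, every order yields the correct limit, but on an infinite graph the residual can escape to infinity, so that the algorithm never stops. Above the second, the estimate on an infinite graph can keep returning to the vicinity of its initial value. For finite systems, error bounds that hold for every order, are uniform in the dimension and are relative to $\|x\|_2$ already fail at $\|G\|_2=O(1/\sqrt d)$.

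## 1 Introduction

Suppose that you operate one sensor in an enormous network and want the posterior mean of a Gaussian field at your own location. This is one component of the solution to a sparse, symmetric, positive definite system, whose entries may have either sign. You split a local solver into small tasks and give them to a shared cluster. The scheduler promises only that no task will be postponed forever. Will your estimate approach the right value, and will the solver ever report that it is finished? We show that these two questions have different answers.

We study the residual algorithm of Ozdaglar, Shah and Yu [1], whose cost can be independent of the dimension. Write $\tilde G$ for the matrix with entries $|G_{uv}|$. Theorems 6.2 and 6.3 of [1] cover every update order. They give convergence when $\rho(\tilde G)<1$, and a dimension-free rate when $\|\tilde G\|_2<1$. With $d$ nonzero entries per row, $\|\tilde G\|_2$ can be as large as $\sqrt d\,\|G\|_2$.

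For symmetric systems it is tempting to regard this loss as an artifact. In each finite dimension, $\|G\|_2<1$ already gives convergence in any order, because every update lowers an energy [5]. However, that argument is not uniform in the dimension, and uniformity is the purpose of a local algorithm. We therefore allow the graph to be infinite. The algorithm needs no modification, since at any time it has touched only finitely many vertices.

### 1.1 Problem Statement and Notation

Throughout, $\mathcal V$ is finite or countable. The matrix $G$ is real and symmetric, is indexed by $\mathcal V$, has at most $d$ nonzero entries per row, and satisfies $\|G\|_2<1$. Put $A=I-G$. Given $z\in\ell_2(\mathcal V)$ and $i\in\mathcal V$, we want $x_i$, where $x=A^{-1}z$. An *order* is a sequence $u_1,u_2,\dots$ of vertices. It is *fair* if every vertex occurs infinitely often.

| Symbol | Meaning |
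|---|---|
| $\lVert\cdot\rVert_q$ | the $\ell_q$ norm, or the induced operator norm |
| $y_S$ | the restriction of a vector $y$ to $S\subset\mathcal V$ |
| $\hat x_i^{(t)},\ r^{(t)}$ | the estimate and the residual after $t$ updates |
| $f^{(t)}$ | $A^{-1}r^{(t)}$ |
| $\delta_t$ | the amount pushed in update $t$ |
| $D(s,t)$ | $\sum_{s<k\le t}\delta_k^2$ |

Let $\gamma_{\rm stop}(d)$ be the supremum of the $\gamma<1$ for which $\|G\|_2\le\gamma$ forces $\|r^{(t)}\|_2\to0$, for all $G$ as above, all $i$ and all fair orders. Define $\gamma_{\rm conv}(d)$ in the same way, with the conclusion that $\hat x_i^{(t)}\to x_i$ for every $z\in\ell_2$.

### 1.2 Contributions and Summary of Results

**Theorem 1.1.** *For every $d\ge10^4$,*
$$\frac1{\sqrt d}\le\gamma_{\rm stop}(d)\le\frac{43}{\sqrt d},\qquad\qquad \frac1{10\ln d}\le\gamma_{\rm conv}(d)\le\frac{20}{\ln d}.$$

The first inequality is the classical regime of [1], [3]. To our knowledge the other three are new. The four inequalities follow, in order, from Theorems 4.1, 5.1, 4.2 and 5.3, the last being trivial when $\ln d\le20$. We have not optimized the constants. As stated, they separate the two thresholds for $d\ge10^8$.

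**Convergence.** For $d\ge8$ and $\|G\|_2\le1/(10\ln d)$, every fair order converges to $x_i$. Thus $\gamma=\|G\|_2$ tolerates degrees up to $e^{1/(10\gamma)}$, whereas the route through $\tilde G$ guarantees only degrees below $\gamma^{-2}$. Under the same hypothesis, in dimension $n$, the algorithm reaches tolerance $\epsilon$ within $O(n^{20\gamma}\ln(2/\epsilon))$ rounds. A round is a period in which every coordinate is updated, and it may contain any number of repetitions.

**Termination.** For $d\ge10^4$ we construct an infinite system with $\|G\|_2\le43/\sqrt d$, and a fair order, for which $\|r^{(t)}\|_2$ stays bounded away from zero. Its finite sections show that $\tilde G$ cannot be replaced by $G$ in Theorem 6.3 of [1], even for symmetric matrices of arbitrarily small norm.

**Failure of convergence.** For $\ln d\ge20$ we construct an infinite system with $\|G\|_2<20/\ln d$ and $x_i=1$, on which a fair order returns the estimate to near $0$ infinitely often. The same happens on an explicit ladder with $d=4$ and $\|G\|_2=24/25$.

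### 1.3 Related Work

**Asynchronous and local solvers.** The condition $\rho(\tilde G)<1$ goes back to Chazan and Miranker [3]; see also [4]. Their necessity result uses stale reads. Our counterexamples use only the order of the updates. Residual pushing was used for PageRank in [2] and analyzed for general systems in [1]. For positive definite systems, rates are known when the coordinates are drawn at random [8], [9]. For cyclic sweeps, Oswald [6] proved a bound that deteriorates logarithmically with $n$, and showed that the logarithm is needed; see also [7]. Our logarithm is in the degree, and our orders are unrestricted.

**Products of projections.** When $G$ has zero diagonal, an update projects $f^{(t)}$ onto a hyperplane, orthogonally for the inner product defined by $A$. Convergence of the estimate for all $z$ is weak convergence of these products, and termination at every tolerance is norm convergence.

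For finitely many subspaces, weak convergence always holds [10], while norm convergence can fail [11]–[13]. Those counterexamples use subspaces that almost touch. We have infinitely many hyperplanes, but their normals have the well-conditioned Gram matrix $A$. Sakai [14] bounded the displacement by the squared steps for quasi-periodic orders. Theorem 4.2(a) is an inequality of this type for all orders, in a weaker norm. The results of [15] on countably many projections restrict the order and assume that all but finitely many of the subspaces are nested.

**Tools we borrow.** Lemma 7.1 is a maximal inequality of Móricz [16], closely related to the Christ–Kiselev lemma [17]. Section 9 exploits the logarithmic growth of triangular parts of the Hilbert matrix [18], the phenomenon that also underlies [6]. Chaining finite devices with summable losses follows the pattern of [11]–[13]. Our sparse substitute for the Hilbert matrix is built from 2-lifts [19] and the signing theorem of Marcus, Spielman and Srivastava [20]. The sign pattern of the ladder appears in [21].

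## 2 Computation Model

Each task is executed as an indivisible unit, as in the rate analysis of [1]. The algorithm starts from $r^{(0)}=e_i$ and $\hat x_i^{(0)}=0$. Update $t$ performs
$$\delta_t=r^{(t-1)}_{u_t},\qquad \hat x_i^{(t)}=\hat x_i^{(t-1)}+\delta_tz_{u_t},\qquad r^{(t)}=r^{(t-1)}-\delta_tAe_{u_t}.\tag{1}$$
It stops when $\|r^{(t)}\|_2<\epsilon$. When discussing limits we let it run forever. Since $\langle Ae_u,x\rangle=z_u$, we have the invariant of [1],
$$x_i-\hat x_i^{(t)}=\langle r^{(t)},x\rangle.\tag{2}$$
In terms of $f=A^{-1}r$, the update reads
$$f^{(t)}=f^{(t-1)}-\delta_te_{u_t},\qquad f^{(t)}_{u_t}=(Gf^{(t-1)})_{u_t}.\tag{3}$$
Every row of $G$ has 2-norm at most $\|G\|_2$. By Cauchy–Schwarz, symmetry and the Schur test,
$$\|\tilde G\|_2\le\|G\|_1=\|G\|_\infty\le\sqrt d\,\|G\|_2.\tag{4}$$
We will also run the residual recursion from other initial vectors. For a fixed order it is linear in $r^{(0)}$.

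**Lemma 2.1 (Energy).** *Let $\|G\|_2\le\gamma<1$ and $r^{(0)}\in\ell_2$, and put $\mathcal E_t=\langle r^{(t)},A^{-1}r^{(t)}\rangle$. Then*
$$(1-\gamma)\mathcal E_t\le\|r^{(t)}\|_2^2\le(1+\gamma)\mathcal E_t,\qquad \mathcal E_{t-1}-\mathcal E_t\ge(1-\gamma)\delta_t^2,\qquad \sum_t\delta_t^2\le\frac{\|r^{(0)}\|_2^2}{(1-\gamma)^2}.$$

*Proof.* The spectrum of $A$ lies in $[1-\gamma,1+\gamma]$. Expanding (1) gives $\mathcal E_{t-1}-\mathcal E_t=(1+G_{u_tu_t})\delta_t^2$. Summing over $t$ gives the last claim. ∎

In particular, $\|r^{(t)}\|_2$ either tends to zero or stays bounded away from zero.

## 3 Intuition

A push of size $\delta$ spends only about $\delta^2$ of the energy. A scheduler can therefore move $f$ a long way at little expense if it can arrange many tiny pushes. To do so, it must catch each coordinate at a moment when its neighbors have brought its residual close to zero.

The scheduler may choose a different moment for each coordinate. The relevant quantity is thus the coordinatewise maximum over time of the change in $Gf$, which can be much larger than the change at any one time. In $\ell_2$ this maximum is not controlled by $\|G\|_2$ alone. In $\ell_q$ with $q>2$, taking the maximum costs a factor of order $1/\alpha$, where $\alpha=\frac12-\frac1q$. Passing from $\|G\|_2$ to $\|G\|_q$ costs a factor $d^\alpha$. The product of the two is of order $\ln d$ when $\alpha=1/\ln d$.

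A vector can be small in $\ell_q$ and large in $\ell_2$ only by being spread over many coordinates. A fixed $x\in\ell_2$ does not notice such a residual in (2), but the stopping rule does. This is the source of the two thresholds.

## 4 Convergence Analysis

We first record the classical regime in a form that covers infinite graphs.

**Theorem 4.1.** *If $\|G\|_2<1/\sqrt d$, then $\|r^{(t)}\|_2\to0$ under every fair order.*

*Proof.* By (4), update $t$ lowers $\|r\|_1$ by at least $(1-\sqrt d\|G\|_2)|\delta_t|$. Hence $\sum_t|\delta_t|<\infty$, and $r^{(t)}$ converges in $\ell_1$. Along the times at which $u$ is updated, $r_u^{(t-1)}=\delta_t\to0$. So the limit is zero. ∎

Our main positive result is proved in Section 7.

**Theorem 4.2.** *Let $d\ge8$ and $\|G\|_2\le\gamma$, where $0<\gamma\le1/(10\ln d)$. Define $q$ and $p$ by $\frac1q=\frac12-10\gamma$ and $\frac1p=\frac12+10\gamma$.*

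*(a) For every order and all $s\le t$,*
$$\|f^{(t)}-f^{(s)}\|_q\le15\sqrt{D(s,t)}.$$

*(b) For every fair order, $\|r^{(t)}\|_q\to0$, and $\hat x_i^{(t)}\to x_i$ for every $z\in\ell_2$.*

*(c) Let $|\mathcal V|=n$, and divide the order into consecutive rounds, each containing every vertex. At most $1000/\epsilon^2$ rounds contain a time at which $|\hat x_i-x_i|>\epsilon\|x\|_p$. After $l$ rounds,*
$$\|r\|_2^2\le2\exp\left(-\frac{l}{1000\,n^{20\gamma}}\right).$$

The first bound in (c) does not involve $n$. It measures $x$ in a norm slightly stronger than $\|x\|_2$.

## 5 Counterexamples

**Theorem 5.1.** *For every $d\ge10^4$ there are an infinite matrix $G$ as in Section 1.1, with zero diagonal and $\|G\|_2\le43/\sqrt d$, a vertex $i$, and a fair order such that $\inf_t\|r^{(t)}\|_2>0$.*

For $d\ge10^8$ this matrix also satisfies the hypothesis of Theorem 4.2. The estimate then converges to $x_i$ for every $z\in\ell_2$, and yet for small $\epsilon$ the algorithm never stops.

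Theorem 5.1 has a finite form. As in [1], let $N_i(l)$ be the set of endpoints of walks of length $l$ from $i$. Let $S_l$ be the first time by which the order has covered $N_i(0),N_i(1),\dots,N_i(l)$ in succession. Theorem 6.3 of [1] bounds the error at time $S_l$ in terms of $\|\tilde G\|_2^{l+1}$.

**Corollary 5.2.** *For every $d\ge10^4$ there is $\epsilon_0>0$ with the following property. For every $l$, some finite symmetric system with at most $d$ nonzero entries per row of $G$, with $\|G\|_2\le43/\sqrt d$ and $x\ne0$, has an order for which $|\hat x_i^{(S_l)}-x_i|\ge\epsilon_0\|x\|_2$.*

*Proof.* Let $\epsilon_0$ be the infimum in Theorem 5.1. By fairness, $S_l$ is finite. Restrict $G$ to a finite set containing the ball of radius $l$ around $i$, the vertices updated by time $S_l$, and their neighbors. The run up to time $S_l$ is unchanged. Take $x=r^{(S_l)}$ in (2). ∎

**Theorem 5.3.** *In each of the cases*

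*(a) $\ln d\ge20$ and $\|G\|_2<20/\ln d$,*

*(b) $d=4$ and $\|G\|_2=24/25$,*

*there are an infinite matrix $G$ as in Section 1.1 with zero diagonal, a vector $z\in\ell_2$, and a vertex $i$ with $x_i=1$, such that the following holds. For every $\epsilon>0$, some fair order has $|\hat x_i^{(t)}|\le\epsilon$ for infinitely many $t$.*

Theorems 5.1 and 5.3 are proved in Sections 8 and 9. Neither proof tracks the residual itself. Both use an analogue of (2) in which the test vector moves.

### 5.1 A Moving Invariant

A *move* is a triple $(y,y',S)$, where $y,y'\in\ell_2$ and $S$ is a finite set containing the support of $y'-y$. Its *cost* is
$$\|y'-y\|_2^2+\|(Ay)_S\|_2^2.$$
A *path* is a sequence of moves, each starting where the previous one ends. Its cost is the sum of their costs. The algorithm *follows* a path if, for each move in turn, it updates every vertex of $S$ once.

**Lemma 5.4 (Moving invariant).** *Suppose that the algorithm follows a finite path of cost $c$ from $y$ to $y'$, and that this takes the residual from $r\in\ell_2$ to $r'$. Then*
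$$|\langle r',y'\rangle-\langle r,y\rangle|\le\frac{\sqrt{(d+1)c}}{1-\|G\|_2}\,\|r\|_2.$$

*Proof.* Consider first a single move. Let $w$ be the vector of pushed amounts, so that $w$ is supported on $S$ and $r'=r-Aw$. Just after its update, a vertex $u\in S$ has residual $G_{uu}w_u$. It then receives $G_{uv}w_v$ from each later $v$. Hence $|r'_u|\le(\tilde G|w|)_u$ on $S$, and $\|r'_S\|_2\le\sqrt d\,\|w\|_2$ by (4). Therefore
$$|\langle r',y'\rangle-\langle r,y\rangle|=|\langle r',y'-y\rangle-\langle w,Ay\rangle|\le\|w\|_2\left(\sqrt d\,\|y'-y\|_2+\|(Ay)_S\|_2\right)\le\|w\|_2\sqrt{(d+1)c}.$$
For a path, sum over the moves and apply Cauchy–Schwarz and Lemma 2.1. ∎

## 6 Future Directions

We do not know whether $\sqrt d\,\gamma_{\rm stop}(d)$ and $(\ln d)\,\gamma_{\rm conv}(d)$ converge, or the smallest degree at which the thresholds differ. We have not shown that the power of $n$ in Theorem 4.2(c) is necessary. Our positive result uses atomic tasks through (3), and it would be useful to know how much interleaving it tolerates. It is also natural to look for a local stopping rule that remains valid in the intermediate regime, perhaps one based on $\|r\|_q$ and prior information about $\|x\|_p$.

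## 7 Proof of Theorem 4.2

We include the proof of the maximal inequality for completeness.

**Lemma 7.1 ([16]).** *Let $2<q<\infty$ and $\alpha=\frac12-\frac1q$. Suppose that $\|h^{(t)}-h^{(s)}\|_q\le B\sqrt{D(s,t)}$ for $0\le s\le t\le T$. Put $h^*(s,t)_u=\max_{s\le\tau\le t}|h_u^{(\tau)}-h_u^{(s)}|$. Then, for the same $s$ and $t$,*
$$\|h^*(s,t)\|_q\le\frac{B}{1-2^{-\alpha}}\sqrt{D(s,t)}.$$

*Proof.* We use induction on $t-s$, the case $s=t$ being trivial. Write $D=D(s,t)$, and let $k$ be the first index in $(s,t]$ with $D(s,k)\ge D/2$. Then $D(s,k-1)$ and $D(k,t)$ are at most $D/2$. Coordinatewise,
$$h^*(s,t)\le|h^{(k)}-h^{(s)}|+\max\{h^*(s,k-1),\,h^*(k,t)\}.$$
By induction, the right side has $\ell_q$ norm at most
$$B\sqrt D+2^{1/q}\frac{B}{1-2^{-\alpha}}\sqrt{D/2}=\frac{B\sqrt D}{1-2^{-\alpha}}.\qquad∎$$

*Proof of Theorem 4.2.* Here $\alpha=10\gamma\le1/\ln d<\frac12$. By the Riesz–Thorin theorem and (4),
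$$\|G\|_q\le\|G\|_2^{2/q}\|G\|_\infty^{1-2/q}\le d^\alpha\gamma\le e\gamma.$$
Concavity gives $1-2^{-\alpha}\ge(2-\sqrt2)\alpha$ on $[0,\frac12]$. Hence
$$\theta:=\frac{2\|G\|_q}{1-2^{-\alpha}}\le\frac{2e}{10(2-\sqrt2)}<0.93.$$

(a) Fix $T$. Let $M$ be the least constant such that $\|f^{(t)}-f^{(s)}\|_q\le M\sqrt{D(s,t)}$ for all $s\le t\le T$. By (3), $M\le\sqrt T<\infty$. Lemma 7.1 applies to $h^{(t)}=Gf^{(t)}$ with $B=\|G\|_qM$, and gives
$$2\|h^*(s,t)\|_q\le\theta M\sqrt{D(s,t)}.\tag{5}$$
Let $U$ be the set of vertices updated in $(s,t]$. For $u\in U$, let $\sigma_u$ and $\tau_u$ be its first and last update times in this interval. By (3),
$$f_u^{(t)}-f_u^{(s)}=-\delta_{\sigma_u}+h_u^{(\tau_u-1)}-h_u^{(\sigma_u-1)}.$$
Outside $U$ the difference is zero. The times $\sigma_u$ are distinct and $q>2$, so $(\delta_{\sigma_u})_{u\in U}$ has $\ell_q$ norm at most $\sqrt{D(s,t)}$. Together with (5), this gives $M\le1+\theta M$. Thus $M<15$, whatever $T$ is.

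(b) By (a) and Lemma 2.1, $f^{(t)}$ is Cauchy in $\ell_q$. So $r^{(t)}=Af^{(t)}$ converges in $\ell_q$. Along the update times of $u$ we have $r_u^{(t-1)}=\delta_t\to0$, so the limit is zero. The residuals are bounded in $\ell_2$ and tend to zero coordinatewise, hence weakly in $\ell_2$. Now apply (2).

(c) Let $(s,t]$ be a round and $s\le\tau\le t$. Since $r=f-h$ and $f_u^{(\sigma_u-1)}=f_u^{(s)}$, every vertex $u$ satisfies
$$r_u^{(\tau)}=\delta_{\sigma_u}+\big(f_u^{(\tau)}-f_u^{(s)}\big)-\big(h_u^{(\tau)}-h_u^{(\sigma_u-1)}\big).$$
By (a) and (5),
$$\|r^{(\tau)}\|_q\le(1+15+15\theta)\sqrt{D(s,t)}\le30\sqrt{D(s,t)}.\tag{6}$$
By (2) and Hölder's inequality, a round with an error above $\epsilon\|x\|_p$ has $D(s,t)>\epsilon^2/900$. Lemma 2.1 allows at most $900(1-\gamma)^{-2}\epsilon^{-2}$ such rounds, and $900(1-\gamma)^{-2}\le1000$ because $\gamma<0.05$.

Finally, $\|r^{(s)}\|_2\le n^\alpha\|r^{(s)}\|_q$. So (6) and Lemma 2.1 give
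$$\mathcal E_s-\mathcal E_t\ge(1-\gamma)D(s,t)\ge\frac{(1-\gamma)^2}{900\,n^{2\alpha}}\,\mathcal E_s\ge\frac{\mathcal E_s}{1000\,n^{20\gamma}}.$$
Iterate this over $l$ rounds and use $(1+\gamma)/(1-\gamma)\le2$. ∎

## 8 Proof of Theorem 5.1

We construct a path of finite cost that carries a unit vector down an infinite binary tree. We start with a path made of reflections, which has constant cost per generation. We then show how to halve the cost of reflections, up to a small defect, by adding a layer of auxiliary vertices. Fix $m=\lfloor(d-3)/4\rfloor$, so that $m>42^2$.

### 8.1 A Sparse Substitute for the Hilbert Matrix

Let $L\ge4$ be a power of two. Order $X=\{0,\dots,L-1\}^m$ lexicographically, with digit 1 the most significant. The next lemma is proved in Section 10.

**Lemma 8.1.** *There are permutations $\pi_j^+,\pi_j^-$ of $X$, for $1\le j\le m$, with the following properties. The map $\pi_j^\pm$ preserves digits $1,\dots,j-1$ and adds $\pm1$ modulo $L$ to digit $j$. The matrix $K$ defined by*
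$$(K\xi)_u=\sum_{j=1}^m\big(\xi_{\pi_j^+u}-\xi_{\pi_j^-u}\big)$$
*satisfies $\|K\|_2\le5\sqrt m$.*

The $2m$ images of any $u$ are distinct. So each row and each column of $K$ has $2m$ nonzero entries, which sum to zero. Call $u$ *interior* if none of its digits is $0$ or $L-1$. For interior $u$,
$$\pi_1^-u<\pi_2^-u<\dots<\pi_m^-u<\pi_m^+u<\dots<\pi_2^+u<\pi_1^+u.\tag{7}$$
Call $h\in X$ *regular* if all of its $2m$ preimages are interior. At most a fraction $2m/L$ of $X$ is not interior. Hence at most a fraction $4m^2/L$ is not regular.

### 8.2 Halving the Cost

A *scheme* consists of a finite symmetric matrix $G$ with zero diagonal on a set $V$, a subset $W\subset V$, a number $\beta\in(0,1]$, and a finite path. In each move $y\to y+v$ of the path, $S$ is the support of $v$. Each move is labeled as a *flip* or a *defect*. A flip must have a *driver* $w\in W$, with *amplitude* $a=v_w\ne0$, such that
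$$\big(A(y+\theta v)\big)_S=\beta a\left(\theta-\tfrac12\right)e_w\qquad\text{for all }\theta\in[0,1].\tag{8}$$
Let $F$ be the sum of the squared amplitudes of the flips, and let $E$ be the total cost of the defects.

Suppose that $\|G\|_2\le\frac12$. For a flip, (8) gives $\langle v,Av\rangle=\beta a^2$, so $\|v\|_2^2\le2a^2$ and the flip costs at most $3a^2$. The whole path then costs at most $3F+E$.

Let $W^*=\{w^*:w\in W\}$ be a new copy of $W$. Define a symmetric matrix $G'$ on $(V\cup W^*)\times X$ as follows.

- Each set $V\times\{u\}$ carries a copy of $G$.
- For $w\in W$, the entry between $(w,u)$ and $(w^*,h)$ is $\sqrt\beta\,K_{uh}/m$.
- All other entries are zero.

We call the vertices of $W'=W^*\times X$ *helpers*. For a vector $y$ on $V$, let $\bar y$ equal $y$ on every copy and zero on the helpers.

**Lemma 8.2.** *Consider a scheme with $\|G\|_2\le\frac12$ whose path runs from $y^{\rm in}$ to $y^{\rm out}$. There is a scheme with matrix $G'$, driver set $W'$ and $\beta'=1-1/m$, whose path runs from $|X|^{-1/2}\bar y^{\rm in}$ to $|X|^{-1/2}\bar y^{\rm out}$, and for which*
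$$F'\le F/2,\qquad E'\le E+16m^3F/L.$$

*Proof.* We construct the path without the factor $|X|^{-1/2}$, and divide $F'$ and $E'$ by $|X|$ at the end. Between the simulations of consecutive moves, all helpers are zero. A defect is performed in all copies at once, and it remains a defect. This multiplies its cost by $|X|$.

Now consider a flip $y\to y+v$ with driver $w$ and amplitude $a$. Put $a'=\sqrt\beta\,a/2$. A *step* of a copy adds $v/(2m)$ to that copy. We pass from $\bar y$ to $\overline{y+v}$ in two sweeps, each of which makes one move for every $h\in X$, in increasing order.

1. In the first sweep, raise $(w^*,h)$ from $0$ to $a'$, while the $m$ copies $(\pi_j^+)^{-1}h$ each take a step.
2. In the second sweep, lower $(w^*,h)$ from $a'$ to $0$, while the $m$ copies $(\pi_j^-)^{-1}h$ each take a step.

Every copy takes $2m$ steps, so the endpoint is correct.

Interpolate each move linearly, and let $Y$ be the current vector. Write $a'\xi_h$ for the value at $(w^*,h)$, and $t_u\in[0,2m]$ for the number of steps that copy $u$ has taken. Then
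$$t_u=\sum_j\xi_{\pi_j^+u}\ \text{ in the first sweep},\qquad t_u=2m-\sum_j\xi_{\pi_j^-u}\ \text{ in the second}.$$
Let $A'=I-G'$. By (8), $A'Y$ vanishes on $(S\setminus\{w\})\times X$. Using (8) and the zero column sums of $K$, we also find
$$(A'Y)_{(w,u)}=\frac{\beta a}{2m}\big(t_u-m-(K\xi)_u\big),\qquad (A'Y)_{(w^*,h)}=a'\left(\xi_h-\frac{(K^Tt)_h}{m^2}\right).\tag{9}$$

Suppose that $h$ is regular and that its helper is moving. The ordering (7) determines $t_u$ at each preimage $u$ of $h$:

| | $h=\pi_j^+u$ | $h=\pi_j^-u$ |
|---|---|---|
| first sweep | $m-j+\xi_h$ | $0$ |
| second sweep | $2m$ | $m+j-\xi_h$ |

In the first sweep, a moving copy $u$ has $\xi_{\pi_k^-u}=1$ for all $k$. In the second, a moving copy has $\xi_{\pi_k^+u}=1$ for all $k$. In both cases $(K\xi)_u=t_u-m$, so $(A'Y)_{(w,u)}=0$.

In both sweeps the table gives $(K^Tt)_h=\sum_j(m-j+\xi_h)=\frac{m(m-1)}2+m\xi_h$. Therefore
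$$(A'Y)_{(w^*,h)}=\left(1-\tfrac1m\right)a'\left(\xi_h-\tfrac12\right).$$
So both moves of a regular $h$ are flips for $\beta'=1-1/m$, with driver $(w^*,h)$ and amplitudes $a'$ and $-a'$. Over all regular $h$, their squared amplitudes sum to at most $2|X|a'^2\le|X|a^2/2$.

If $h$ is not regular, we label its two moves as defects. In each, the increment has squared norm $a'^2+\|v\|_2^2/(4m)\le a^2/2$. By (9), $|A'Y|$ is at most $|a|$ at each of the $m$ moving vertices $(w,u)$, and at most $3|a'|\le\frac32|a|$ at the helper. It is zero on the rest of the support. Each such move thus costs at most $2ma^2$. Together they cost at most $2\cdot(4m^2/L)|X|\cdot2ma^2$.

Summing over the flips and dividing by $|X|$ proves the lemma. ∎

### 8.3 Descending One Generation

A *cherry* is a parent vertex together with its two children. Give its two edges the weight $g_0/\sqrt2$, where
$$g_0=\cos\varphi,\qquad \varphi=\frac{\pi m}{2m+1}.$$
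This matrix has norm $g_0=\sin\frac{\pi}{4m+2}\le1/m$. Let $W$ consist of all three vertices, and let $\beta=1$. Replacing one entry $y_w$ by $2(Gy)_w-y_w$ is a flip, unless it changes nothing, in which case we omit it.

Consider vectors with value $P$ at the parent and $C/\sqrt2$ at each child. Flipping both children in turn maps $C$ to $2g_0P-C$. Flipping the parent maps $P$ to $2g_0C-P$. Start from $C=0$, $P=1$, and alternate these operations, beginning with the children. The successive values are $\sin(j\varphi)/\sin\varphi$, with even $j$ for $C$ and odd $j$ for $P$. At $j=2m+1$ we reach $P=0$ and $C=\pm1$. This is a scheme with $E=0$, and its value $F=F_0$ depends only on $m$.

For $J\ge2$, apply Lemma 8.2 to this scheme $J$ times, with $L=2^J$. After any number of applications, the matrix consists of a layer of disjoint cherries followed by layers of helpers. Only consecutive layers are coupled, by blocks of norm at most $\|K\|_2/m\le5/\sqrt m$. The norm of the whole matrix is therefore at most
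$$\frac1m+\frac{10}{\sqrt m}<\frac12,\tag{10}$$
which justifies every application. A helper has at most $4m$ neighbors, and a vertex of a cherry is adjacent to $2m$ helpers.

Call the result the *$J$-device*. It contains $2^{mJ^2}$ cherries. Its path takes the uniform unit vector on the parents to the uniform unit vector on the children, up to sign. The cost of this path is at most
$$3\cdot2^{-J}F_0+32m^3F_0/L=(3+32m^3)F_0\,2^{-J}.\tag{11}$$

### 8.4 The Infinite System

Take the vertices of depth at least $4m$ in the infinite binary tree. For $k\ge4m$, put $J_k=\lfloor\sqrt{k/m}\rfloor\ge2$. There are $2^k$ cherries between depths $k$ and $k+1$, and $mJ_k^2\le k$. Divide these cherries into groups of size $2^{mJ_k^2}$. Turn each group into a $J_k$-device by attaching new helpers. Let $G$ be the sum of the matrices of all the devices.

Each vertex has at most $4m+3\le d$ neighbors. The devices with $k$ even are disjoint, and so are those with $k$ odd. By (10),
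$$\|G\|_2\le\frac2m+\frac{20}{\sqrt m}\le\frac{21}{\sqrt m}\le\frac{43}{\sqrt d}.$$

Let $b_k$ be the uniform unit vector on depth $k$. In *stage $k$*, run the paths of all devices between depths $k$ and $k+1$ simultaneously, each divided by the square root of the number of these devices. The vector stays supported on these devices, and the restriction of $G$ to them is their direct sum. So, with the appropriate overall sign, stage $k$ leads from $\pm b_k$ to $\pm b_{k+1}$. Its cost is bounded by (11) with $J=J_k$, and these bounds are summable in $k$.

To obtain fairness, enumerate the vertices. After stage $k$, insert a move with $y'=y$, whose set $S$ consists of those of the first $k$ vertices at which $Ay$ vanishes. This move has cost zero. Every vertex belongs to its set for all large $k$.

Let the algorithm follow this path from a stage $k_0$ onward, starting from the residual $b_{k_0}$. The order is fair. If $k_0$ is large enough, Lemma 5.4 gives $|\langle r,b_{k+1}\rangle|\ge\frac12$ after every stage $k\ge k_0$. So the residual does not tend to zero in norm.

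The vector $b_{k_0}$ is a finite combination of basis vectors. By linearity, the residual started from some $e_i$ does not tend to zero under the same order. By Lemma 2.1, its norm is bounded away from zero. ∎

## 9 Proof of Theorem 5.3

**Lemma 9.1.** *Let $x\in\ell_2$ with $x_i=1$, and let $z=Ax$. Suppose that $\Gamma_1,\Gamma_2,\dots$ are finite paths from $x$ to $x$ with summable costs. Suppose also that each vertex belongs to some set $S$ of $\Gamma_l$ for all large $l$. Then for every $\epsilon>0$, some fair order has $|\hat x_i^{(t)}|\le\epsilon$ infinitely often.*

*Proof.* Follow $\Gamma_{l_0},\Gamma_{l_0+1},\dots$. By (2), $\hat x_i=\langle e_i,x\rangle-\langle r,x\rangle$. If $l_0$ is large, Lemma 5.4 bounds its absolute value by $\epsilon$ at the end of every $\Gamma_l$. ∎

By scaling, it suffices to find such paths at any $x\ne0$. In both examples we discretize a curve along which each coordinate of $y$ moves only while the same coordinate of $Ay$ is zero.

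### 9.1 Part (a)

**The matrix.** Let $N=\lfloor\sqrt d\rfloor-1$. For $u,h\in[N]$, put $T_{uh}=1/(h-u+\frac12)$. Hilbert's inequality gives $\|T\|_2\le\pi$. Define
$$H_h=\sum_{u\le h}T_{uh},\qquad H=\sum_hH_h,\qquad g=\frac{\sqrt2\,N}{H},\qquad \sigma_h=g^2\sum_{u\le h}T_{uh}^2\le\frac{\pi^2g^2}2.$$
Since $H_h\ge1+\ln h$, we have $H\ge N\ln N$. Using $\ln d\ge20$, we get $g\le\sqrt2/\ln N\le2.83/\ln d<0.142$.

The vertices are the pairs $(\nu,u)$, where $\nu$ is a finite word over $[N]$ and $u\in[N]$. The *level* of such a vertex is the length $|\nu|$. Put $w_\nu(y)=N^{-1/2}\sum_uy_{\nu,u}$. Define the symmetric matrix $G$ by
$$\langle y,Gy\rangle=2g\sum_\nu\sum_{u,h}T_{uh}\,y_{\nu,u}\,w_{\nu h}(y)-\sum_\nu\sum_h\sigma_h\,w_{\nu h}(y)^2.$$
Each row has at most $N^2+2N\le d$ nonzero entries. Since $\sum_\nu w_\nu(y)^2\le\|y\|_2^2$,
$$\|G\|_2\le2\pi g+\pi^2g^2/2\le7g<19.9/\ln d.$$
Explicitly,
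$$(Ay)_{\nu,u}=\Big[y_{\nu,u}-g\sum_hT_{uh}w_{\nu h}(y)\Big]-\frac1{\sqrt N}\Big[g\sum_{u'}T_{u'j}\,y_{\nu',u'}-\sigma_jw_\nu(y)\Big],\tag{12}$$
where $\nu=\nu'j$. The second bracket is absent when $\nu$ is empty.

**The curve.** Let $J_\emptyset=[0,1]$. Divide each $J_\nu$ from left to right into closed intervals $J_{\nu1},\dots,J_{\nu N}$ of relative lengths $H_h/H$. Let $\phi_\nu(t)$ be $0$ to the left of $J_\nu$, $1$ to its right, and linear on it. Then $\phi_\nu=\sum_h(H_h/H)\phi_{\nu h}$.

Put $a_k=(2N)^{-k/2}$. For $|\nu|=k$, define
$$\Delta_{\nu,u}(t)=g\,a_{k+1}\sum_{h\ge u}T_{uh}\,\phi_{\nu h}(t).$$
This coordinate varies only on the interval $I_{\nu,u}=\bigcup_{h\ge u}J_{\nu h}$. Moreover,
$$w_\nu(\Delta(t))=N^{-1/2}gH\,a_{k+1}\,\phi_\nu(t)=a_k\phi_\nu(t).$$

We claim that $(A\Delta(t))_{\nu,u}$ is constant on $I_{\nu,u}$. On this interval $\phi_{\nu h}=1$ for $h<u$, so the first bracket in (12) equals $-ga_{k+1}\sum_{h<u}T_{uh}$. In the second bracket, the only function $\phi_{\nu'h}$ that varies on $J_\nu$ is $\phi_\nu$ itself. Its coefficient is $g^2a_k\sum_{u'\le j}T_{u'j}^2-\sigma_ja_k=0$. This proves the claim. Denote the constant by $-z_{\nu,u}$.

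From here on, implied constants may depend on $N$. Level $k$ has $N^{k+1}$ vertices, and on it both $\Delta(t)$ and $z$ are $O(a_k)$. Since $N^ka_k^2=2^{-k}$, both vectors lie in $\ell_2$. Also $z_{\emptyset,N}=ga_1\sum_{h<N}T_{Nh}\ne0$. Put $x=A^{-1}z\ne0$. Then
$$\big(A(x+\Delta(t))\big)_{\nu,u}=0\qquad\text{for }t\in I_{\nu,u}.\tag{13}$$

**The paths.** Let $y^{[l]}(t)$ equal $x+\Delta(t)$ on the levels less than $l$, and $x$ on the others. The path $\Gamma_l$ follows $y^{[l]}$ from $t=0$ to $t=1$ and back. In each direction it makes one move across each interval $J_\omega$ with $|\omega|=l$, with the set
$$S_\omega=\{(\nu,u):\ \nu h\text{ is a prefix of }\omega\text{ for some }h\ge u\}.$$
This set contains the support of the increment, and $J_\omega\subset I_{\nu,u}$ for each of its members. The sets $S_\omega$ together cover all levels less than $l$.

By (13), during such a move $Ay^{[l]}$ vanishes on $S_\omega$, except on at most $N$ vertices of level $l-1$, where it is $O(a_l)$. Over all $\omega$, this contributes $O(N^la_l^2)=O(2^{-l})$ to the cost.

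On level $k<l$, at most $N$ coordinates move. Each moves by $O(a_{k+1}|J_\omega|/|J_{\nu h}|)$, where $\nu h$ is the prefix of $\omega$ of length $k+1$. Put $\lambda=\sum_h(H_h/H)^2<1$. Summed over $\omega$, the squared increments on level $k$ are $O(2^{-k}\lambda^{l-k-1})$.

So $\Gamma_l$ costs $O\big(2^{-l}+\sum_{k<l}2^{-k}\lambda^{l-k-1}\big)$, which is summable in $l$.

**The diagonal.** Let $\Lambda$ be the diagonal part of $A$. Its entries lie in $[1,2]$. Replace $A$ by $\Lambda^{-1/2}A\Lambda^{-1/2}$, and replace each vector $y$ on the paths by $\Lambda^{1/2}y$. Costs increase by at most a factor of 2. The new $G$ has zero diagonal, and its norm is at most $\|G\|_2+\max_h\sigma_h/N<20/\ln d$. Lemma 9.1 completes the proof. ∎

### 9.2 Part (b)

The vertices are $i$ and the pairs $(k,\pm)$ for $k\ge0$. Join $i$ to both vertices of level $0$ with weight $\frac35$. Join $(k,\pm)$ to both vertices of level $k+1$ with weight $\pm\frac{12}{25}$. Put $s_k=y_{k,+}+y_{k,-}$ and $c_k=y_{k,+}-y_{k,-}$. Then
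$$\langle y,Gy\rangle=\tfrac65\,y_is_0+\tfrac{24}{25}\sum_{k\ge0}c_ks_{k+1}.$$
In the orthonormal coordinates $y_i,\ s_k/\sqrt2,\ c_k/\sqrt2$, the matrix splits into $2\times2$ blocks of norms $\frac{3\sqrt2}5$ and $\frac{24}{25}$. So $\|G\|_2=\frac{24}{25}$.

For $t\in[-1,1]$, let $\phi_0=t$ and $\phi_{k+1}=2|\phi_k|-1$. With $\mu=\frac23$, define $y(t)\in\ell_2$ by
$$y_i=\tfrac35t,\qquad s_0=t,\qquad s_k=\mu^k\left(\phi_k-\tfrac{18}7\right)\ \ (k\ge1),\qquad c_k=\mu^k\left(|\phi_k|-\tfrac{16}7\right)\ \ (k\ge0).$$
Substitution gives $(Ay)_i=0$, together with
$$s_0-\tfrac65y_i=\tfrac7{25}\phi_0,\qquad s_k-\tfrac{24}{25}c_{k-1}=\tfrac7{25}\mu^k\phi_k\ \ (k\ge1),\qquad c_k-\tfrac{24}{25}s_{k+1}=-\tfrac7{25}\mu^k|\phi_k|.$$
The left sides are the sums and the differences of $(Ay)_{k,+}$ and $(Ay)_{k,-}$. Hence
$$(Ay)_{k,\pm}=\tfrac7{50}\mu^k(\phi_k\mp|\phi_k|),\qquad y_{k,\pm}=\text{const}+\tfrac12\mu^k(\phi_k\pm|\phi_k|).$$
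So $(k,\pm)$ moves only while $\pm\phi_k\ge0$, and then $(Ay)_{k,\pm}=0$.

Let $x=y(1)$. To form $\Gamma_l$, hold the levels $k\ge l$ at their values in $x$, and move $t$ from $1$ to $-1$ and back in steps of length $2^{1-l}$. On each step, every $\phi_k$ with $k<l$ is linear with slope $\pm2^k$ and does not change sign. Let $S$ consist of $i$ and, for each $k<l$, the vertex of level $k$ with that sign. These sets together cover $i$ and all levels less than $l$.

In one step, the increment has squared norm $O\big(\sum_{k<l}\mu^{2k}4^{k-l}\big)=O(\mu^{2l})$. On $S$, the vector $Ay$ can be nonzero only at level $l-1$, where it is $O(\mu^l)$. So $\Gamma_l$ costs $O(2^l\mu^{2l})=O((8/9)^l)$, and Lemma 9.1 applies. ∎

## 10 Proof of Lemma 8.1

We use the following theorem of Marcus, Spielman and Srivastava [20]. *The edges of any finite simple $\Delta$-regular bipartite graph, $\Delta\ge2$, can be given signs so that the signed biadjacency matrix has norm at most $2\sqrt{\Delta-1}$.*

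We prove by induction on $m$ that one can achieve $\|K\|_2\le2\sqrt{2m}+2$, which is at most $5\sqrt m$. For $m=1$, take the two cyclic shifts.

Suppose that permutations $\pi_j^\pm$, $j<m$, have been constructed on $X_0=\{0,\dots,L-1\}^{m-1}$, with matrix $K_0$. The pairs $(u,\pi_j^\pm u)$ form a simple $2(m-1)$-regular bipartite graph on two copies of $X_0$. Take a signing $s$ from the theorem. Extend the permutations to $X_0\times\mathbb Z_2$ by
$$(u,b)\mapsto\big(\pi_j^\pm u,\ b+c_j^\pm(u)\big),\qquad\text{where }\pm(-1)^{c_j^\pm(u)}=s(u,\pi_j^\pm u).$$
On functions independent of $b$, the new matrix acts as $K_0$. On their orthogonal complement, which consists of the functions $(-1)^b\xi_u$, it acts as the signed biadjacency matrix.

The new graph is again simple, bipartite and regular of the same degree. So we can perform this extension $\log_2L$ times in all, and read the added bits as digit $m$. Let $\mathcal U$ be the space of functions on $X$ that do not depend on digit $m$. The resulting matrix preserves both $\mathcal U$ and $\mathcal U^\perp$. It acts as $K_0$ on $\mathcal U$, and its norm on $\mathcal U^\perp$ is at most $2\sqrt{2m}$. The permutations act on the first $m-1$ digits as before.

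Finally, let $\pi_m^\pm$ be the cyclic shifts of digit $m$. Their contribution to $K$ vanishes on $\mathcal U$, preserves $\mathcal U^\perp$, and has norm at most $2$. Hence $\|K\|_2\le\max\{\|K_0\|_2,\ 2\sqrt{2m}+2\}$, which completes the induction. ∎
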